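# Coloring for the eye of the beholder: Limits of personalized color correction in the copunctal point model

Claude

*Autonomous unpublished manuscript*

## Abstract

Color correction for color-blind viewers is usually designed for a few diagnostic categories. Chen et al. (2024) proposed estimating each viewer's own copunctal point instead, but left open how much correction gains from this. We answer the question in their planar model, assuming that the confusion ellipses have semi-axes of order $\delta\le L\le 1$ throughout the gamut and that the copunctal point is separated from the gamut. The loss of a recoloring is the larger of the farthest distance it moves a color and the largest color difference it leaves invisible. If the copunctal point is uniform in a square of radius $\rho$, the best loss attainable for most viewers is

$$\max\Big\{\sqrt{\delta L},\ \min\big\{\rho L,\ \delta^{1/4}L^{1/2}\big\}\Big\},$$

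up to constants and one logarithm in the term $\rho L$. For dichromats ($L=1$), personalization therefore lowers the optimal loss from $\Theta(\delta^{1/4})$ to $\Theta(\delta^{1/2})$. Matching the personalized loss for most of a uniformly distributed population takes $\Theta(\kappa/\log 2\kappa)$ categories, where $\kappa=L/\delta$. With $T$ non-adaptive perceptual adjustment queries and bounded, smooth noise, the formula holds with $\rho=1/T$. The main step is geometric: seen from a random copunctal point, no palette that is spread over the gamut beats the birthday bound.

## 1. Introduction

Accessibility software typically asks a color-blind user to choose one of a few diagnoses. It then alters the displayed colors, aiming to make lost differences visible while keeping the image close to the original. Everyone with the same diagnosis receives the same alteration.

Chen et al. (2024) argue that these categories are too coarse. In their model every viewer has a personal *copunctal point*, toward which the major axes of all the viewer's confusion ellipses point. They estimate this point from perceptual adjustment queries (PAQs), and name individualized color correction as the intended application. Their guarantees concern estimation error only. They do not say whether a personal correction can outperform a well-designed universal one, how accurate the estimate must be, or whether a few more categories would do as well.

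In this work, we answer these questions for worst-case loss in the chromaticity plane. The table summarizes the case of a dichromat who resolves about $1/\delta$ confusion lines and whose copunctal point is uniform in a fixed square outside the gamut. Each entry is the best loss attainable for, say, 99% of viewers.

| Information about the copunctal point | Order of the optimal loss |
|---|---|
| None | $\delta^{1/4}$ |
| One of a bounded number of optimally designed categories | $\delta^{1/4}$ |
| A square of radius $\rho\in[\delta^{1/2},\delta^{1/4}]$ | $\rho$, up to a factor $\log(e/\rho)$ |
| Its exact location | $\delta^{1/2}$ |

The two exponents have a simple origin. A palette with spacing $h$ has $n\approx h^{-2}$ colors. If the copunctal point is known, one can hope to place one color on each resolvable confusion line, which gives $n\approx1/\delta$. If colors fall on confusion lines at random, the first collision occurs at the birthday bound $n\approx1/\sqrt\delta$.

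The difficulty is to show that no structured palette does better than a random one. Structure can in fact help. If the unknown copunctal point lies on a known line that avoids the gamut, one lattice serves most viewers as well as personal palettes would, up to a constant. We prove that this advantage disappears when the point varies in two dimensions.

### 1.1. Our contributions and organization

Section 2 formulates the recoloring problem and states the standing assumptions. Section 3 gives an algorithm (Theorem 3.1) and a lower bound over all recolorings that matches it up to one logarithm (Theorem 3.2). It also determines, up to constants, the number of categories needed to match personalization (Theorem 3.3). Section 4 derives end-to-end upper and lower bounds for PAQs (Theorem 4.1). Section 5 discusses scope. All proofs are in the appendices.

### 1.2. Related work

Most recoloring methods balance naturalness against contrast (Kuhn et al., 2008; see Ribeiro & Gomes, 2019, for a survey). Tsekouras et al. (2021) move representative colors onto different confusion lines, and Petroff (2021) requires every pair in a palette to be distinguishable under simulated deficiencies. Flatla (2013) and Zhu et al. (2022) adapt to the individual viewer. This literature is algorithmic and experimental. We know of no earlier lower bound over all recolorings that quantifies the value of personalization. We take the perception model from Chen et al. (2024) and the query model from Xu et al. (2024).

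Our lower bounds use the orthogonality of strips that Roth (1972) introduced for Heilbronn's triangle problem. It is now known as the high–low method (Guth et al., 2019; Cohen et al., 2024), and Lemma C.1 is a multiscale version of it. Lemma C.2 is an $L^2$ projection argument in the tradition of Kaufman (1968). The closest geometric results bound the number of rich tubes for well-spaced sets, with losses of the form $\delta^{-\epsilon}$ (Guth et al., 2019; Fu et al., 2022). We instead apply one visibility lemma twice, first to the palette and then to the lines it spans. This gives sharp orders at both ends of the table and also handles finite ellipses and partial information.

Our palettes resemble the space-filling maps that Shannon (1949) proposed for bandwidth compression. Their analysis uses the classical spacing of Farey fractions.

### 1.3. Notation and definitions

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $|\cdot|$ for the Euclidean norm. Positive constants $c,C$ may change from line to line, while numbered constants are fixed. Unless stated otherwise, they depend only on the objects $\Omega,\mathcal W,A$ of Section 2.1. We write $a\asymp b$ if $cb\le a\le Cb$.

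Recolorings may be arbitrary maps, so upper bounds on probabilities are meant as outer probabilities. Statistical procedures are assumed measurable.

## 2. Forward model and recoloring problem formulation

### 2.1. A mathematical model for color confusion

The *gamut* $\Omega\subset\mathbb R^2$ is a compact convex set with nonempty interior. Copunctal points range over a closed axis-parallel square $\mathcal W$ lying strictly below $\Omega$, so a horizontal line strictly separates the two. We choose units in which $\Omega\cup\mathcal W$ has diameter at most 1. Fix $A\ge1$, let $0<\delta\le L\le1$, and put $\kappa=L/\delta$.

**Model 1** (after Chen et al., 2024). A viewer with copunctal point $w\in\mathcal W$ confuses the color $x\in\Omega$ with the colors in the ellipse

$$E_w(x)=\{x':(x'-x)^\top\Sigma_x(x'-x)\le1\}.$$

Its major axis lies on the line through $x$ and $w$. Its semi-axes $L_x\ge\delta_x$ do not depend on $w$, and the ratios $L_x/L$ and $\delta_x/\delta$ lie in $[1/A,A]$.

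Thus $\delta$ is the viewer's resolution across confusion lines, and $L$ measures severity. When $L=1$, confusions extend over a fixed fraction of the gamut, as they do for a dichromat. Our algorithms use only the scales $L$ and $\delta$. Our lower bounds hold even if every $L_x$ and $\delta_x$ is known.

### 2.2. Problem statement

A *recoloring* is a map $f:\Omega\to\Omega$. Its *distortion* and its *residual confusion* for the viewer $w$ are

$$D(f)=\sup_x|f(x)-x|,\qquad R_w(f)=\sup\{|x-x'|:f(x')\in E_w(f(x))\}.$$

We seek to minimize

$$\operatorname{loss}_w(f)=D(f)\vee R_w(f).$$

A loss of at most $h$ means that no color moves by more than $h$, and that any two colors more than $h$ apart become distinguishable. Leaving the colors unchanged has loss of order $L$.

Knowledge about the viewer is represented by a *box*

$$B=\{w\in\mathcal W:|w_1-\hat w_1|\le\rho_1,\ |w_2-\hat w_2|\le\rho_2\},$$

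where $\hat w\in\mathcal W$ and $0\le\rho_2\le\rho_1\le1$. Its *effective radius* is

$$\rho=\rho_1\wedge\sqrt{\rho_2}.$$

If $\rho_1=\rho_2$, this is the common value. The choice $\rho_1=\rho_2=1$ gives $B=\mathcal W$ and represents no information. Thin boxes are also natural: dichromats who share a cone type have copunctal points on the line where that cone's excitation vanishes.

## 3. A recoloring algorithm and guarantees

### 3.1. A sheared lattice recoloring

The algorithm rounds each color to a palette built in three steps.

**Step 1: Straightening the confusion lines.** Place the origin at $\hat w$. Fix an interior point $z^0$ of $\Omega$, put $\tau=1/z^0_2$, and define

$$\Phi(x)=\Big(\frac{x_1}{x_2},\ \frac1{x_2}-\tau\Big).\tag{1}$$

This projective map makes the lines through $\hat w$ vertical.

**Step 2: Choosing a lattice.** For a spacing $h$ and a shear $\theta$, the palette is

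$$\mathcal P_{h,\theta}=\{x\in\Omega:\Phi(x)=h(i+j\theta,\ j)\text{ for some }i,j\in\mathbb Z\}.$$

If this set is empty, we use any single color. The shear keeps colors in different rows from sharing a confusion line.

**Step 3: Rounding.** Send each color to a nearest palette color.

The target loss is

$$h^\star=\sqrt{\delta L}\ \vee\ \big(\rho L\wedge\delta^{1/4}L^{1/2}\big).\tag{2}$$

> **Algorithm 1** Sheared lattice recoloring
>
> **Input:** box $(\hat w,\rho_1,\rho_2)$, scales $\delta,L$, failure probability $\alpha$.
> 1. Form $\Phi$ and set $h=C_\alpha h^\star$.
> 2. If $\rho_1L\le h^\star$, set $\theta=-3h/(8C_0L)$, with $C_0$ from Lemma A.1. Otherwise draw $\theta$ uniformly from $[0,1]$.
> 3. Let $f$ round to $\mathcal P_{h,\theta}$.
>
> **Output:** the recoloring $f$.

### 3.2. Upper and lower bounds on the loss

**Theorem 3.1.** *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ with the following property. Under Model 1, for every box $B$ and every $w\in B$, the output of Algorithm 1 satisfies*

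$$\operatorname{loss}_w(f)\le C\,C_\alpha h^\star$$

*with probability at least $1-\alpha$.*

By averaging, any distribution on $B$ admits a fixed shear that serves a fraction $1-\alpha$ of its viewers. Our main result is the converse.

**Theorem 3.2.** *Under Model 1, every recoloring $f$ satisfies the following.*

*(a) For every $w\in\mathcal W$, we have $\operatorname{loss}_w(f)\ge c\sqrt{\delta L}$. If $f$ is continuous, then $\operatorname{loss}_w(f)\ge cL$.*

*(b) Let $w$ be uniform on a box $B$ with $\rho_2>0$, and put*

$$h_B=\frac{\rho L}{\log(e/(\rho L))}\wedge\delta^{1/4}L^{1/2}.$$

*Then*

$$\mathbb P\big(R_w(f)\le cL\big)\le C\,\frac{D(f)}{h_B}.\tag{3}$$

Since $h_B\le L$, every recoloring has loss at least $c_\alpha(\sqrt{\delta L}\vee h_B)$ with probability at least $1-\alpha$. This matches (2) except for the logarithm. The bound extends to randomized recolorings by conditioning. We note three further consequences.

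First, failure is severe. When the distortion is much smaller than $h_B$, most viewers still confuse two colors at distance of order $L$, as they did before recoloring.

Second, estimation accuracy matters only within a window. For a dichromat and a square box, improving the estimate does not change the order of the loss until $\rho$ reaches about $\delta^{1/4}$, up to a logarithm. It stops helping at $\rho\asymp\delta^{1/2}$, which is far coarser than the viewer's own resolution $\delta$.

Third, the case $L=1$, $B=\mathcal W$ is a statement about point sets. Suppose a subset of $\Omega$ comes within a small distance $h$ of every point of $\Omega$. Then a fraction $1-\alpha$ of the viewpoints in $\mathcal W$ see two of its points at an angle $O_\alpha(h^4)$. The pigeonhole principle gives only $O(h^2)$.

### 3.3. The number of categories

A category is a set of viewers who share a recoloring, and we allow categories of any shape. Let $K(h,\alpha)$ be the least number of recolorings $f_1,\dots,f_K$ such that $\min_k\operatorname{loss}_w(f_k)\le h$ on at least a fraction $1-\alpha$ of $\mathcal W$.

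Applying (3) with a union bound shows that $K$ categories can serve half of the population only at loss at least $c\,h_{\mathcal W}/K$. This gives the second row of the table. The next theorem determines how many categories recover the full benefit of personalization.

**Theorem 3.3.** *Under Model 1 there is a constant $\Gamma_0$ such that, for all $\Gamma\ge\Gamma_0$ and $\alpha\in(0,1)$,*

$$K\big(\Gamma\sqrt{\delta L},\alpha\big)\asymp\frac{\kappa}{\log(2\kappa)}.$$

*The implied constants also depend on $\Gamma$ and $\alpha$.*

Dividing $\mathcal W$ into squares of radius $\kappa^{-1/2}$ would use of order $\kappa$ categories. The optimal construction saves a logarithm because one lattice serves many separate windows of viewers, one for each Farey fraction.

## 4. Recoloring from perceptual adjustment queries

### 4.1. Review of the query model

In a PAQ, the viewer starts at a reference $z\in\Omega$ and moves a slider in a unit direction $a$ until the color looks different. Following Xu et al. (2024) and Chen et al. (2024), the slider is unbounded and the response $\gamma>0$ satisfies

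$$\gamma^2a^\top\Sigma_za=1+\eta.$$

The noise variables are i.i.d. with $|\eta|\le\bar\eta<1$. A procedure is *non-adaptive* if it chooses all its queries before seeing any response, as in the user study of Chen et al.

We call the noise *smooth* if $\log(1+\eta)$ has a density whose square root has a weak derivative in $L^2(\mathbb R)$. This is the usual condition of finite Fisher information.

### 4.2. Recoloring bounds for PAQs

**Theorem 4.1.** *Assume Model 1, and let $T\ge3$ and $\alpha\in(0,1)$. Constants may also depend on $\alpha$ and the noise law.*

*(a) Some non-adaptive procedure with $T$ queries returns, for every $w\in\mathcal W$ and with probability at least $1-\alpha$, a recoloring with*

$$\operatorname{loss}_w(f)\le C\Big[\sqrt{\delta L}\vee\Big(\frac LT\wedge\delta^{1/4}L^{1/2}\Big)\Big].$$

*(b) Suppose the noise is smooth and $w$ is uniform on $\mathcal W$. Every non-adaptive procedure with $T$ queries has, with probability at least $1-\alpha$,*

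$$\operatorname{loss}_w(f)\ge c\Big[\sqrt{\delta L}\vee\Big(\frac{L}{T\log(eT/L)}\wedge\delta^{1/4}L^{1/2}\Big)\Big].$$

*(c) Some adaptive procedure attains loss at most $C\sqrt{\delta L}$ for every $w\in\mathcal W$ with at most $C\log(2\kappa)$ queries.*

Under smooth noise, a dichromat thus needs about $\delta^{-1/4}$ non-adaptive queries before the order of the loss improves at all, and about $\delta^{-1/2}$ to obtain the full improvement. Both counts hold up to a logarithm. Adaptivity reduces the second count exponentially.

## 5. Scope of the results

Our results concern orders of magnitude, and we report no experiments. As in Chen et al. (2024), colors lie in a chromaticity plane, so luminance is not available as a cue. The loss protects every pair of colors, which is the usual requirement for legends and categorical palettes. A loss that tolerates a small fraction of confusions may behave differently. We do not know whether the logarithm in Theorem 3.2(b) is necessary.

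## A. The geometry of confusion in projective coordinates

Place the origin at $\hat w\in\mathcal W$. All constants below are uniform in this choice. For $x\in\Omega$ and $w\in\mathcal W$, separation gives $x_2\asymp1$ and $x_2-w_2\asymp1$. Represent the viewer by

$$\omega=w/(1-\tau w_2).$$

The maps $\Phi$ and $w\mapsto\omega$ are projective, and they and their inverses have denominators of order 1. They are therefore bi-Lipschitz on $\Omega$ and $\mathcal W$ respectively, and $|\omega_i|\le C|w_i|$. The set $\Phi(\Omega)$ is convex and uniformly bounded. It contains a square

$$S=[s_0-c_0,s_0+c_0]\times[-c_0,c_0]$$

centered at $\Phi(z^0)$.

For $p=(s,t)=\Phi(x)$ and $p'=(s',t')=\Phi(x')$, define

$$G_\omega(p,p')=(s'-s)-\omega_1(t'-t)+\omega_2(st'-s't),\qquad \pi_\omega(p)=\frac{s-\omega_1t}{1-\omega_2t}.$$

Here $1-\omega_2t=(1-w_2/x_2)/(1-\tau w_2)\asymp1$. The bounded function $\pi_\omega$ labels the viewer's confusion lines. Expanding gives

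$$\begin{aligned}G_\omega&=(1-\omega_2t)(1-\omega_2t')\big(\pi_\omega(p')-\pi_\omega(p)\big)\\&=(1-\omega_2t)(s'-s)-(\omega_1-\omega_2s)(t'-t).\end{aligned}$$

Hence

$$|G_\omega|\asymp|\pi_\omega(p')-\pi_\omega(p)|,\qquad |p-p'|\le C\big(|t'-t|+|G_\omega|\big).\tag{4}$$

If $t\ne t'$ and the line through $p,p'$ is $s=q+mt$, then

$$G_\omega(p,p')=(t'-t)(m+q\omega_2-\omega_1).\tag{5}$$

**Lemma A.1.** *There is $C_0\ge1$ such that*

$$x'\in E_w(x)\ \Longrightarrow\ |t'-t|\le C_0L\ \text{ and }\ |G_\omega|\le C_0\delta,\tag{6}$$

$$|t'-t|\le L/C_0\ \text{ and }\ |G_\omega|\le\delta/C_0\ \Longrightarrow\ x'\in E_w(x).\tag{7}$$

*Proof.* Substitution gives

$$\det(x-w,x'-w)=-x_2x_2'(1-\tau w_2)\,G_\omega(p,p').$$

Since $|x-w|\asymp1$, the distance from $x'$ to the major axis of $E_w(x)$ is comparable to $|G_\omega|$. Together with the Lipschitz bound on $\Phi$, this proves (6). If $C_0$ is large, the hypotheses of (7) make that distance at most $\delta_x/2$. By (4), they also give $|x-x'|\le L_x/2$. So $x'\in E_w(x)$. ∎

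## B. Proofs of the upper bounds in Section 3

Let $f$ round to $\mathcal P_{h,\theta}$. Every disc of radius $h$ contains a lattice point. If $h\le c_0$, convexity shows that every point of $\Phi(\Omega)$ is within $Ch$ of such a disc inside $\Phi(\Omega)$. Thus $D(f)\le Ch$, and this bound is trivial when $h>c_0$.

Call the palette *safe* for $w$ if this viewer confuses no two distinct palette colors. In that case $R_w(f)\le2D(f)$, so the loss is at most $Ch$.

Assume $h\ge C_1\sqrt{\delta L}$ for a large constant $C_1\ge3C_0$, and put $Q=C_0L/h$. Distinct points in the same lattice row have $|G_\omega|\ge ch>C_0\delta$, so they are not confused. By (6), a confused pair must therefore differ by $\pm h(i+j\theta,j)$ with $1\le j\le Q$. If $Q<1$, the palette is always safe, so assume $Q\ge1$.

The line through such a pair has slope $m=\theta+i/j$ and intercept $q\in(h/j)\mathbb Z$. By (4) and (6), both $|m|$ and $|q|$ are at most a constant $C_2$. By (5) and (6),

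$$\Big|\theta+\frac ij+q\omega_2-\omega_1\Big|\le\frac{C_0\delta}{jh}\le\frac1{9jQ}.\tag{8}$$

**Lemma B.1** (Safe windows). *Let $i_0/k$ be a reduced fraction with $1\le k\le Q$. The palette is safe for $w$ if*

$$\frac1{4kQ}\le\omega_1-\theta-\frac{i_0}k\le\frac1{2kQ}\qquad\text{and}\qquad|\omega_2|\le\frac1{8C_2kQ}.$$

*Proof.* Suppose a pair is confused. If $i/j\ne i_0/k$, the left side of (8) is at least

$$\frac1{jk}-\frac1{2kQ}-\frac1{8kQ}\ge\frac3{8jk}\ge\frac3{8jQ}.$$

If $i/j=i_0/k$, then $j\ge k$, and the left side is at least $1/(8kQ)\ge1/(8jQ)$. Both cases contradict (8). ∎

**Proof of Theorem 3.1.** Suppose first that $\rho_1L\le h^\star$. Then $\theta=-3/(8Q)$ and $|\omega|\le C\rho_1\le C/(C_\alpha Q)$. For large $C_\alpha$, Lemma B.1 applies with the fraction $0/1$.

Otherwise $\theta$ is uniform, and $h^\star$ is at least one of $\sqrt{\rho_2}L$ and $\delta^{1/4}L^{1/2}$. We bound the probability of an unsafe palette in two ways.

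First, (8) places $j(\theta-\omega_1)$ within $C_0\delta/h+CQ\rho_2$ of an integer. This variable is uniform modulo 1. Summing over $j\le Q$ bounds the probability by

$$C\,\frac{\delta L+\rho_2L^2}{h^2}.$$

Second, for each $j$ there are at most $Cj$ possible values of $i$ and $Cj/h$ possible values of $q$. These candidate sets can be chosen independently of $\theta$. Each triple $(i,j,q)$ satisfies (8) with probability at most $2C_0\delta/(jh)$. Summing bounds the probability by

$$C\,\frac{Q^2\delta}{h^2}\le C\,\frac{\delta L^2}{h^4}.$$

For large $C_\alpha$, one of the two bounds is at most $\alpha$. ∎

**Proof of the upper bound in Theorem 3.3.** Take $h=C_1\sqrt{\delta L}$, so that $Q\asymp\sqrt\kappa$. If $Q<1$, one palette suffices. Otherwise choose $\hat w\in\mathcal W$ and $\theta\in[0,1]$ independently and uniformly, and fix a viewer $w$.

For a reduced fraction $i_0/k\in[0,1)$, the second condition of Lemma B.1 holds with probability at least $c/(kQ)$. Given $\hat w$, the first holds modulo 1 with probability $1/(4kQ)$. These events are disjoint for different fractions, because the next fraction with denominator at most $Q$ is at least $1/(kQ)$ away.

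Write $\varphi$ for Euler's function. The palette is safe for $w$ with probability at least

$$\frac c{Q^2}\sum_{k\le Q}\frac{\varphi(k)}{k^2}\ge\frac{c\log(2\kappa)}\kappa.$$

Draw $\lceil C\log(1/\alpha)\,\kappa/\log(2\kappa)\rceil$ independent palettes. The expected fraction of viewers for whom none is safe is at most $\alpha$, so some draw achieves this. ∎

## C. Two lemmas on strips

Consider a finite family indexed by $e$, with real parameters $a_e,b_e,c_e$ and widths $r_e>0$. For $r\in2^{\mathbb Z}$, let $\mathcal E_r=\{e:r\le r_e<2r\}$. Let $N_r$ be the largest number of $e\in\mathcal E_r$ whose points $(a_e,b_e)$ lie in one axis-parallel square of side $r$.

**Lemma C.1** (Almost orthogonality). *Let $g$ be smooth, even and compactly supported, with $\int g=0$, and let $H\ge1$. Then*

$$\int_{-H}^H\int_{\mathbb R}\Big(\sum_ec_e\,g\Big(\frac{u-a_e-b_ev}{r_e}\Big)\Big)^2du\,dv\le C_{g,H}\sum_r rN_r\sum_{e\in\mathcal E_r}c_e^2.$$

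*Proof.* Insert a smooth weight $\psi(v)\ge\mathbf 1_{[-H,H]}(v)$ supported in $[-2H,2H]$, and expand the square. For $e\in\mathcal E_r$ and $e'\in\mathcal E_{r'}$ with $r\le r'$, the coefficient of $c_ec_{e'}$ is

$$J_{ee'}=\int\psi(v)\,k(a+bv)\,dv,\qquad k(x)=\int g\Big(\frac y{r_e}\Big)g\Big(\frac{y+x}{r_{e'}}\Big)dy,$$

where $a=a_e-a_{e'}$ and $b=b_e-b_{e'}$.

The zeroth and first moments of $g$ vanish. Taylor expansion of the second factor therefore gives $\|k\|_\infty\le Cr(r/r')^2$. The function $k$ is supported in $[-Cr',Cr']$, and its zeroth and first moments also vanish.

Put $d=|a|\vee|b|$. We always have $|J_{ee'}|\le C\|k\|_\infty$. If $d$ exceeds a large multiple of $r'$, then $J_{ee'}=0$ unless $|b|\ge cd$. In that case, substitute $x=a+bv$ and expand $\psi((x-a)/b)$ to first order in $x$. This gives $|J_{ee'}|\le C\|k\|_\infty(r'/|b|)^3$. In all cases,

$$|J_{ee'}|\le Cr\,(r/r')^2\,(1+d/r')^{-3}.$$

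Tile the parameter plane by squares of side $r'$. The sum of $(1+d/r')^{-3}$ over $e'\in\mathcal E_{r'}$ is at most $CN_{r'}$. Its sum over $e\in\mathcal E_r$ is at most $CN_r(r'/r)^2$. By Schur's test, the block of $J$ indexed by $\mathcal E_r\times\mathcal E_{r'}$ has operator norm at most

$$C\,(r/r')^{3/2}\sqrt{rN_r}\,\sqrt{r'N_{r'}}.$$

Summing over dyadic $r\le r'$ with the Cauchy–Schwarz inequality proves the lemma. ∎

The next lemma says that if a set meets most cells of a grid, then most lines pass very close to it.

**Lemma C.2** (Visibility). *Let $I$ be a positive integer, let $\Delta,\beta>0$ satisfy $\beta\le I\Delta$, and let $U$ be a bounded interval of length $|U|\ge\beta$. Consider the cells*

$$[i\Delta,(i+1)\Delta)\times[j/I,(j+1)/I),\qquad i\in\mathbb Z,\ 0\le j<I,$$

*that meet $(U+[-\beta,\beta])\times[0,1)$. Suppose a set $X$ meets all but a fraction $\epsilon$ of them. If $(u,v)$ is uniform on $U\times[-\beta,\beta]$ and $r>0$, then*

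$$\mathbb P\big(|u-a-bv|>r\text{ for all }(a,b)\in X\big)\le C\Big(\epsilon+\frac\Delta{Ir}+\frac\Delta\beta\log\frac{2I\Delta}\beta\Big),$$

*where $C$ is absolute.*

*Proof.* The bound is trivial if $\Delta>\beta$, so assume $\Delta\le\beta$. Since $1/I\le\Delta/\beta$, we may also assume $r\le\Delta$. There are at most $5I|U|/\Delta$ cells. Keep one point of $X$ in each occupied cell and discard the rest.

Consider the $I$ cells containing the points $(u-vj/I,\ j/I)$. A given cell is among them with probability at most $\Delta/|U|$. The expected number of empty cells among them is therefore at most $5\epsilon I$. With probability at least $1-10\epsilon$, at least $I/2$ are occupied. The point in each such cell satisfies $|u-a-bv|\le\Delta+\beta/I\le2\Delta$.

Fix a smooth even $\phi$ with $\mathbf 1_{[-1/2,1/2]}\le\phi\le\mathbf 1_{[-1,1]}$, and set

$$F_\sigma(u,v)=\frac1\sigma\sum_{(a,b)\in X}\phi\Big(\frac{u-a-bv}\sigma\Big).$$

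Choose powers of two $\sigma_0\in(r/2,r]$ and $\sigma_1\in[4\Delta,8\Delta)$. We have just shown that $F_{\sigma_1}\ge I/(16\Delta)$ with probability at least $1-10\epsilon$. On the event in the lemma, $F_{\sigma_0}=0$.

Telescope $F_{\sigma_1}-F_{\sigma_0}$ over dyadic $\sigma\in[\sigma_0,\sigma_1)$. Apply Lemma C.1 in the variables $(u,v/\beta)$, with $g(x)=\frac12\phi(x/2)-\phi(x)$, coefficients $1/\sigma$, and parameter points $(a,\beta b)$. There is at most one point per cell, so $N_\sigma\le C(1\vee\sigma I/\beta)$. Hence

$$\mathbb E(F_{\sigma_1}-F_{\sigma_0})^2\le\frac{CI}\Delta\sum_\sigma\Big(\frac1\sigma\vee\frac I\beta\Big)\le\frac{CI}\Delta\Big(\frac1r+\frac I\beta\log\frac{2I\Delta}\beta\Big).$$

Chebyshev's inequality at level $I/(16\Delta)$ completes the proof. ∎

## D. Proof of Theorem 3.2

Put $q_0=s_0-c_0/2$ and $Y=[q_0,q_0+c_0)$. Fix a constant $M\ge1$ such that, for every box $B$ and every $w\in B$,

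$$|\omega_1-q_0\omega_2|\le M\rho_1,\qquad|c_0\omega_2|\le M\rho_2.\tag{9}$$

Let $\ell=c_1L$, where $3c_1\le1/C_0$ and $100Mc_1\le c_0$.

### D.1. Part (a)

Use any $\hat w\in\mathcal W$. Suppose that $D(f)\le h$, where $0<h\le c_2L$ and $c_2$ is small. Take a square grid in $Y\times[0,\ell]$ whose spacing is a large constant times $h$. Let $P$ be its image under $\Phi f\Phi^{-1}$.

This map moves points by at most $Ch$. So $P$ is $h$-separated, has $n\ge cL/h^2$ points, and has $t$-coordinates within $L/C_0$ of one another. The original colors are more than $h$ apart. By (7), every $w$ with $\operatorname{loss}_w(f)\le h$ satisfies

$$|G_\omega(p,p')|>\delta/C_0\qquad\text{for all distinct }p,p'\in P.\tag{10}$$

By (4), the $n$ labels $\pi_\omega(p)$ are then $c\delta$-separated in a bounded interval. Thus $n\le C/\delta$, which gives $h\ge c\sqrt{\delta L}$. Since $L\ge\sqrt{\delta L}$, the first claim follows.

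Now suppose $f$ is continuous and $D(f)\le c_2L$. On a circle of diameter $\ell$ in $S$, the continuous real function $\pi_\omega\Phi f\Phi^{-1}$ takes equal values at two antipodal points. By (4) and (7), their recolored versions are confused. Hence $R_w(f)\ge cL$. ∎

### D.2. Part (b)

Take any $h>D(f)$ and put $\epsilon=h/h_B$. It suffices to bound the probability by $C\epsilon$, so we may assume $\epsilon$ is smaller than any fixed constant. With $\lambda=\log(e/(\rho L))\ge1$, we have

$$h\le\frac{\epsilon\rho_1L}\lambda,\qquad h^2\le\frac{\epsilon^2\rho_2L^2}{\lambda^2},\qquad h^4\le\epsilon^4\delta L^2.\tag{11}$$

Let $P^*=\Phi(f(\Omega))$. There is a constant $C_3$ such that every rectangle in $S$ with both sides at least $C_3h$ has a point of $P^*$ in its interior. Set

$$\xi=\frac{h^2}{\epsilon L},\qquad\mathcal M=\{(m,q):|m|\le4M\rho_1,\ q\in Y\}.$$

We identify $(m,q)\in\mathcal M$ with the line $s=q+mt$.

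**Step 1: Most lines pass close to two distant points of $P^*$.** Fix $t_0\in\{0,2\ell\}$ and consider the band $t_0\le t<t_0+\ell$. Write

$$(a,b)=\big(s,\ (t-t_0)/\ell\big),\qquad(u,v)=(q+mt_0,\ -m\ell),$$

so that $u-a-bv=q+mt-s$. Apply Lemma C.2 to the points of $P^*$ in the band, with

$$I=\Big\lfloor\frac\ell{C_3h}\Big\rfloor,\quad\Delta=8MC_3h,\quad\beta=4M\rho_1\ell,\quad U=Y+[-2\beta,2\beta],\quad r=\xi.$$

Then $I\Delta\ge4M\ell\ge\beta$ and $\beta\le c_0/25$. Every cell corresponds to a rectangle in $S$ with sides at least $C_3h$, so none is empty. The linear image of $\mathcal M$ occupies at least half of $U\times[-\beta,\beta]$.

It follows that the fraction of lines in $\mathcal M$ with no point of $P^*$ in the band within horizontal distance $\xi$ is at most

$$C\Big(\frac{h^2}{L\xi}+\frac h{\rho_1L}\log\frac4{\rho_1}\Big)\le C\epsilon.$$

Call a line *good* if it has such a point in both bands. All but a fraction $C\epsilon$ of $\mathcal M$ is good.

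Call a pair of points of $P^*$ *long* if it has one point in each band. A long pair satisfies $\ell\le|t'-t|\le3\ell$. Each good line $(m,q)$ yields a long pair whose own line $(m',q')$ satisfies

$$|m'-m|\le2\xi/\ell,\qquad|q'-q|\le3\xi.\tag{12}$$

**Step 2: The lines of long pairs meet most cells of a much finer grid.** Let $X$ consist of the points $(a,b)=(m',(q'-q_0)/c_0)$, over all long pairs with $q'\in Y$. We use Lemma C.2 again, now with

$$I=\Big\lfloor\frac{c_0}{12\xi}\Big\rfloor,\quad\Delta=\frac{8\xi}\ell,\quad\beta=M\rho_2,\quad U=[-M\rho_1,M\rho_1],\quad r=\frac\delta{3C_0\ell}.$$

By (11), $\xi\le\epsilon\rho_2L$. For small $\epsilon$, this gives $I\ge1$ and $\Delta\le\beta$. Also $I\Delta\ge c_0/(3\ell)\ge\beta$ and $|U|\ge\beta$.

In the coordinates $(m,q)$, the cells lie in $\mathcal M$ and cover at least a quarter of it. Each has sides $8\xi/\ell$ and at least $12\xi$. If a cell is empty, then (12) shows that its open concentric copy with half the side lengths contains no good line. By Step 1, the fraction of empty cells is at most $C\epsilon$.

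**Step 3: Most viewers confuse a long pair.** Put

$$(u,v)=(\omega_1-q_0\omega_2,\ c_0\omega_2).$$

Then $u-a-bv=\omega_1-m'-q'\omega_2$. By (9), $(u,v)$ lies in $U\times[-\beta,\beta]$. The map $w\mapsto(u,v)$ is bi-Lipschitz, and $B$ has area at least $c\rho_1\rho_2$. So the law of $(u,v)$ is at most $C$ times the uniform law on that rectangle.

Lemma C.2 now gives a long pair with $|m'+q'\omega_2-\omega_1|\le r$, except with probability at most

$$C\Big(\epsilon+\frac{\xi^2}\delta+\frac\xi{\rho_2L}\log\frac C{\rho_2L}\Big).$$

By (11), $\xi^2/\delta\le\epsilon^2$ and $\xi/(\rho_2L)\le\epsilon/\lambda^2$. The logarithm is at most $C\lambda$, because $\rho_2L\ge(\rho L)^2$. The exceptional probability is therefore at most $C\epsilon$.

For the pair just found, $|t'-t|\le3\ell\le L/C_0$, and (5) gives $|G_\omega|\le3\ell r=\delta/C_0$. By (7), the viewer confuses it. The two original colors are at distance at least $c\ell-2h$, which exceeds a constant times $L$. This proves (3). ∎

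## E. Proof of the lower bound in Theorem 3.3

Constants here may depend on $\Gamma$. Put $h=\Gamma\sqrt{\delta L}$, fix a recoloring $f$, and let

$$Z=\{w\in\mathcal W:\operatorname{loss}_w(f)\le h\}.$$

It suffices to show that $Z$ has outer area at most $C\log(2\kappa)/\kappa$. We may assume that $Z$ is nonempty and that $\kappa$ is large. Then $h\le c_2L$ and $\delta/h$ is small.

Take the set $P$ from Appendix D.1. It depends on $f$ and $h$ but not on $w$, and it has $n\ge cL/h^2\ge c/\delta$ points. For $w\in Z$, at least half of the $n-1$ gaps between consecutive labels $\pi_\omega(p)$ are at most $C\delta$. By (4) and (10), at least $(n-1)/2$ pairs therefore satisfy

$$1/C_0<|G_\omega|/\delta\le C_4$$

for a constant $C_4\ge1$.

Choose a smooth even $g$ supported in $[-2C_4,2C_4]$, with $g\ge0$ on $|x|\ge1/C_0$ and $g\ge1$ on $1/C_0\le|x|\le C_4$. Adjust it near zero so that $\int g=0$.

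Call an unordered pair $e=\{p,p'\}\subset P$ *relevant* if $|G_\omega(p,p')|\le2C_4\delta$ for some $w\in Z$. Since $|p-p'|\ge h$, (4) shows that a relevant pair has $|t-t'|\ge c|p-p'|$. Let $(m_e,q_e)$ be its line, and put $r_e=\delta/|t-t'|\ge\delta$. By (5) and (10),

$$F(\omega):=\sum_{e\text{ relevant}}g\Big(\frac{\omega_1-m_e-q_e\omega_2}{r_e}\Big)\ge\frac{n-1}2\qquad\text{for all }w\in Z.\tag{13}$$

We claim that $N_r\le Cr/\delta$ in the notation of Lemma C.1. Fix a parameter square of side $r$ containing some $e\in\mathcal E_r$, and choose $w\in Z$ witnessing that $e$ is relevant. Every $e'\in\mathcal E_r$ in this square has

$$|m_{e'}+q_{e'}\omega_2-\omega_1|\le Cr.$$

For an endpoint $p=(s,t)$ of $e'$,

$$\pi_\omega(p)-q_{e'}=\frac{t\,(m_{e'}+q_{e'}\omega_2-\omega_1)}{1-\omega_2t}.$$

So the label of $p$ is within $Cr$ of $q_e$. By (4) and (5), the labels of the two endpoints of $e'$ are within $C\delta$ of each other. All labels are $c\delta$-separated, because $w\in Z$. There are thus at most $Cr/\delta$ choices for one endpoint, and then at most $C$ for the other. This proves the claim.

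Lemma C.1 bounds the integral of $F^2$ over the image of $\mathcal W$ by

$$\frac C\delta\sum_er_e^2\le C\delta\sum_{p\in P}\ \sum_{\substack{p'\in P\\0<|p-p'|\le CL}}\frac1{|p-p'|^2}\le\frac{C\delta n}{h^2}\log(2\kappa).$$

The last step sums over dyadic annuli and uses the $h$-separation of $P$. By (13) and Chebyshev's inequality, $Z$ has outer area at most

$$\frac{C\delta\log(2\kappa)}{nh^2}\le\frac{C\log(2\kappa)}\kappa.\qquad∎$$

## F. Proof of Theorem 4.1

If the query direction makes an angle $\vartheta$ with the major axis at $z$, then

$$a^\top\Sigma_za=L_z^{-2}\cos^2\vartheta+\delta_z^{-2}\sin^2\vartheta.\tag{14}$$

**Parts (a) and (c).** Suppose the axis direction at $z$ is known to lie in an arc of length $\chi\le\pi$. Query $n$ equally spaced directions in this arc, and select the one with the longest response. Some queried direction has angle at most $\chi/n$. Comparing the two responses through (14) shows that the selected angle satisfies

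$$\sin^2\vartheta\le\frac{1+\bar\eta}{1-\bar\eta}\Big(\frac{\delta_z^2}{L_z^2}+\frac{\chi^2}{n^2}\Big).$$

The angular error is therefore at most $C(\chi/n+1/\kappa)$.

Do this at three fixed non-collinear references, and let $\zeta$ be the resulting bound on the angular errors. Following the cone intersection idea of Chen et al. (2024), choose $\hat w\in\mathcal W$ within distance $\zeta$ of all three estimated axes. Such a point exists because $w$ qualifies.

The three triangles formed by $w$ and two references have total area at least that of the reference triangle. So two of the true axes meet at an angle whose sine is at least $c$. For small $\zeta$, the same holds for the corresponding estimated axes, and hence $|\hat w-w|\le C\zeta$. For larger $\zeta$, this bound is trivial.

For (a), take $\chi=\pi$ and $n=\lfloor T/3\rfloor$. Apply Theorem 3.1 with $\rho_1=\rho_2=1\wedge C(1/T+1/\kappa)$, and note that $L/\kappa=\delta\le\sqrt{\delta L}$.

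For (c), take $n$ to be a large constant. Each round replaces $\chi$ by at most $\chi/2+C/\kappa$. After $C\log(2\kappa)$ rounds we have $\zeta\le C/\kappa$. The deterministic shear of Appendix B, with $h=C\sqrt{\delta L}$, then gives a safe palette.

**Part (b).** Condition on the design and on the procedure's internal randomness. Partition $\mathcal W$ into congruent squares of radius $\rho\asymp\nu/T$, where $\nu$ is a small constant. Let $\bar w$ be the center of the square $B$ containing $w$.

Let $d_i(w)$ be the distance from $w$ to the query line $z_i+\mathbb Ra_i$. By (14), we have $2\log\gamma_i=\log(1+\eta_i)-\mu_i(w)$, where

$$\mu_i(w)=\log\Big(L_{z_i}^{-2}+\big(\delta_{z_i}^{-2}-L_{z_i}^{-2}\big)\frac{d_i(w)^2}{|w-z_i|^2}\Big).$$

Both coefficients are nonnegative, and $|w-z_i|\asymp1$. If $d_i(w)\ge4\rho$, it follows that $|\mu_i(w)-\mu_i(\bar w)|\le C\rho/d_i(w)$.

For smooth noise, a shift of size $\mu$ has squared Hellinger distance at most $C(1\wedge\mu^2)$. Squared Hellinger distance is subadditive over independent responses. The response laws under $w$ and $\bar w$ thus have squared Hellinger distance at most

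$$C\sum_{i=1}^T\Big(1\wedge\frac{\rho^2}{d_i(w)^2}\Big).$$

Since $\mathbb P(d_i(w)\le y)\le Cy$ for all $y>0$, the mean of this sum is at most $CT\rho\le C\nu$. The mean total variation distance is therefore at most $C\sqrt\nu$. Choose $\nu$ so that this is at most $\alpha/2$.

At a cost of $\alpha/2$ in probability, we may thus generate the responses from $\bar w$. Given $B$, the returned recoloring is then independent of $w$, and $w$ is uniform on $B$. By Theorem 3.2(b), the loss is at least $c\,h_B$ except with probability $\alpha/2$. Finally,

$$h_B\ge c\Big(\frac L{T\log(eT/L)}\wedge\delta^{1/4}L^{1/2}\Big),$$

and Theorem 3.2(a) supplies the term $\sqrt{\delta L}$. ∎
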